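# Additive Duality and Onset Thresholds of the Generalized Information Bottleneck Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized information bottleneck (gIB) method of order $q$ extracts nothing from a source until its tradeoff parameter exceeds a threshold $\beta_q$. The dependence of $\beta_q$ on $q$ is studied for finite alphabets, with information measured by the Tsallis relative entropy. Defining $1/M$ to be the smallest source probability, it is proven that $[1+(M^{q-1}-1)/\beta_q]^{1/(q-1)}$ is nondecreasing over all $q>0$. This yields alphabet-free comparisons between the strong data processing constants of two orders on the same side of unity. Next, for every source marginal and any two orders in $(0,2]$, the attainable pairs of thresholds are determined exactly. It is then demonstrated that, for two orders in $(0,2)$, the *additive duality* $q^*=2-q$ acts on these pairs by Hölder conjugation, $\beta\mapsto\beta/(\beta-1)$. Finally, this duality is shown to fail for three orders.

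## I. Introduction

The information bottleneck (IB) method [1] compresses a source $X$ into a reproduction $\tilde X$ while retaining information about a *relevance variable* $Y$, under the Markov condition $\tilde X\leftrightarrow X\leftrightarrow Y$. When the weight on relevance is small, it is optimal to discard the source altogether. The weight at which this ceases to be true marks the *onset of learning* [2].

Venkatesan and Plastino [4] carried the IB method over to the nonadditive statistics of Tsallis [3]. Their gIB Lagrangian is

$$
L^q_{gIB}[p(\tilde x|x)]=I_q(X;\tilde X)-\beta\, I_q(\tilde X;Y), \tag{1}
$$

where $I_q$ is the generalized mutual information (GMI). A distinctive feature of [4] is the passage between an order $1<q<2$ and its *additive dual* $q^*=2-q$. Generalized Kullback-Leibler divergences (K-Ld's) of both orders appear together in its free energy. It is also anticipated in [4] that gIB relevance-compression curves will enter the region forbidden by Boltzmann-Gibbs-Shannon (B-G-S) statistics.

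These features raise a question. *What does the onset threshold at one order imply about the threshold at another, and does the additive duality act on thresholds?*

The reciprocal threshold $\eta_q=1/\beta_q$ is an input-dependent strong data processing constant [5–7]. The constant $\eta_2$ is the squared maximal correlation, and $\eta_q\ge\eta_2$ [7]. Reverse bounds that are linear in $\eta_2$ are given in [8, 9], with factors that diverge as the smallest source probability tends to zero. In continuous time, the analogous Beckner constants are compared with the Poincaré and modified log-Sobolev constants in [10].

The closest earlier work is that of Vandenbroucque, Esposito, and Gastpar [11]. They prove that the corresponding constant for the *Rényi* divergence is nondecreasing over orders at least one, and they observe numerically that this fails below one. The case $q=1$ of Theorem 1 below can be deduced from their theorem. For $q>1$ the same deduction gives a bound on $\eta_q$ that becomes trivial on large alphabets, and for $q<1$ it does not apply.

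This paper answers the question for every pair of orders in $(0,2]$ and every source marginal. Section III compares any two positive orders. Section IV shows that, for orders in $(0,2]$, this comparison and an elementary monotonicity are the only constraints on a pair of thresholds. *For two orders $q,r\in(0,2)$, the values $(\eta_q,\eta_r)=(u,v)$ are attainable if and only if $(1-u,1-v)$ is attainable at $(q^*,r^*)$ with the same source marginal.*

## II. Generalized Mutual Information and Onset Thresholds

All alphabets are finite, letters of zero probability are discarded, and $|\mathcal X|\ge2$. Throughout, $M=1/\min_x p(x)$. The *$q$-deformed* logarithm and its dual are

$$
\ln_q z=\frac{z^{1-q}-1}{1-q},\qquad \ln_{q^*}z=\frac{z^{q-1}-1}{q-1}, \tag{2}
$$

with $\ln_1=\ln$. Their inverses are $\exp_q$ and $\exp_{q^*}$. For $s,z>0$,

$$
\ln_{q^*}(sz)-\ln_{q^*}s=s^{q-1}\ln_{q^*}z,\qquad z^{1-q}\ln_{q^*}z=\ln_q z. \tag{3}
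$$

For every $q>0$, the GMI is taken in its K-Ld form

$$
I_q(X;\tilde X)=-\sum_{x,\tilde x}p(x,\tilde x)\ln_q\frac{p(x)p(\tilde x)}{p(x,\tilde x)}, \tag{4}
$$

the sum being over the support. Note that [4] also employs the entropic form $S_q(X)+S_q(\tilde X)-S_q(X,\tilde X)$ for $q>1$. That form does not vanish for independent variables, and it is not considered here.

A constant reproduction gives $L^q_{gIB}=0$. The *onset threshold* $\beta_q$ is the supremum of those $\beta$ for which $L^q_{gIB}\ge0$ for all encoders, on reproduction alphabets of any finite size.

Let $\langle\bullet\rangle$ denote expectation under $p(x)$ or $p(y)$, as appropriate. A *density* is a function $f\ge0$ with $\langle f\rangle=1$. For $f\ge0$, define

$$
\Phi_q(z)=\int_0^z\ln_{q^*}w\,dw,\qquad E_q[f]=\langle\Phi_q(f)\rangle-\Phi_q(\langle f\rangle). \tag{5}
$$

Then $\Phi_q''(z)=z^{q-2}$ and $E_q[cf]=c^qE_q[f]$ for $c>0$. For a density, $qE_q[f]=\langle f\ln_{q^*}f\rangle$ is the generalized K-Ld of $fp$ from $p$. The operator $Kf(y)=\sum_xp(x|y)f(x)$ preserves order, means, and constants. Set

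$$
\eta_q=\sup_{f\ge0\ \text{nonconstant}}\frac{E_q[Kf]}{E_q[f]}\in[0,1]. \tag{6}
$$

The next lemma is known ([6] for $q=1$, and Theorem V.2 of [7]).

**Lemma 1:** For $q>0$, $\beta_q=1/\eta_q$.

**Proof:** Define $f_{\tilde x}(x)=p(x|\tilde x)/p(x)$. The Markov condition gives $Kf_{\tilde x}(y)=p(y|\tilde x)/p(y)$. Thus

$$
I_q(\tilde X;Y)=q\sum_{\tilde x}p(\tilde x)E_q[Kf_{\tilde x}]\le\eta_qI_q(X;\tilde X).
$$

Conversely, let $f$ be a nonconstant density, and take the binary encoder $p(1|x)=\lambda f(x)$ with $\lambda$ small. Then $f_1=f$ and $f_0=1+O(\lambda)$, so

$$
L^q_{gIB}=q\lambda\,(E_q[f]-\beta E_q[Kf])+O(\lambda^2).
$$

If $\beta\eta_q>1$, this is negative for suitable $f$ and $\lambda$. ∎

The proof also identifies $\eta_q$ as the initial slope of the relevance-compression curve.

The following elementary fact serves only as a tool. Its case $r=2$ is in [7], and mixture arguments of the same kind appear in [7, 12].

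**Lemma 2:** If $0<q<r\le2$, then $\eta_r\le\eta_q$.

**Proof:** Let $G_f(z)=\min(z,\langle f\rangle)-\langle\min(z,f)\rangle\ge0$. Integration by parts yields, for $c\ge0$,

$$
E_q[f+c]=\int_0^\infty(z+c)^{q-2}G_f(z)\,dz.
$$

For $r<2$, one has $\int_0^\infty(z+c)^{q-2}c^{r-q-1}dc=Bz^{r-2}$ with a constant $0<B<\infty$. Tonelli's theorem then gives

$$
BE_r[f]=\int_0^\infty E_q[f+c]\,c^{r-q-1}dc.
$$

For $r=2$, one has instead $E_2[f]=\lim_{c\to\infty}c^{2-q}E_q[f+c]$. In both cases the claim follows from $E_q[Kf+c]\le\eta_qE_q[f+c]$. ∎

## III. The Comparison Principle

The argument truncates a density at every level, as in real interpolation theory [13]. It then employs the classical summation argument for weak majorization [14].

### A. Truncated densities

For a density $f$ on either alphabet, the function $m_f(\tau)=\langle\min(f,\tau)\rangle$ is a concave increasing bijection from $[0,\max f]$ onto $[0,1]$. Denote its inverse by $\tau_f$. Since $\tau/\max f\le m_f(\tau)\le\tau$ on this interval,

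$$
s\le\tau_f(s)\le s\max f,\qquad 0\le s\le1. \tag{7}
$$

**Lemma 3:** Let $f$ be a density, $q>0$, and $0<m\le1$. Among all $h$ with $0\le h\le f$ and $\langle h\rangle=m$, the truncation $\min(f,\tau_f(m))$ minimizes $E_q[h]$. The minimum equals

$$
\int_0^m\left[\ln_{q^*}\tau_f(s)-\ln_{q^*}s\right]ds. \tag{8}
$$

In particular, (8) equals $E_q[f]$ when $m=1$.

**Proof:** Put $\tau=\tau_f(m)$. The convex function $\Phi_q(z)-\Phi_q'(\tau)z$ is minimized at $z=\tau$. On $[0,f(x)]$ it is therefore minimized at $\min(f(x),\tau)$. Averaging proves the first claim, since all competitors have the same mean. Further,

$$
\langle\Phi_q(\min(f,\tau))\rangle=\int_0^\tau\ln_{q^*}(w)\Pr(f>w)\,dw\overset{(a)}{=}\int_0^m\ln_{q^*}\tau_f(s)\,ds.
$$

Here, $(a)$ is the substitution $s=m_f(w)$. Subtracting $\Phi_q(m)$ yields (8). ∎

### B. A monotone function of the order

Define

$$
N_q=\exp_{q^*}(\eta_q\ln_{q^*}M)=\left[1+\eta_q(M^{q-1}-1)\right]^{\frac1{q-1}}\in[1,M], \tag{9}
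$$

with $N_1=M^{\eta_1}$.

**Theorem 1:** For every finite pair $(X,Y)$ and all $0<q<r<\infty$, $N_q\le N_r$. Equivalently,

$$
\eta_q\le F(\eta_r),\qquad F(v)=\frac{\ln_{q^*}\exp_{r^*}(v\ln_{r^*}M)}{\ln_{q^*}M}. \tag{10}
$$

**Proof:** Write $\eta=\eta_r$. If $\eta=0$, every $Kf$ is constant and $\eta_q=0$. Assume therefore that $\eta>0$.

*Step 1: a scalar inequality.* Let $\psi=\ln_{q^*}\circ\exp_{r^*}$. At $u=\ln_{r^*}z$ its derivative is $z^{q-r}$. Thus $\psi$ is increasing and strictly concave, with $\psi(0)=0$. For $z>1$, (3) yields

$$
\kappa(u):=\frac{u\psi'(u)}{\psi(u)}=\frac{\ln_rz}{\ln_qz}=\frac{\int_1^zw^{q-r}w^{-q}dw}{\int_1^zw^{-q}dw}.
$$

This is a running weighted average of the strictly decreasing function $w^{q-r}$, so $\kappa$ is strictly decreasing. The logarithmic derivative of $\psi(\eta u)/\psi(u)$ is $[\kappa(\eta u)-\kappa(u)]/u\ge0$. Hence

$$
\theta(z)=\frac{\psi(\eta\ln_{r^*}z)}{\ln_{q^*}z} \tag{11}
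$$

is nondecreasing for $z>1$, and strictly increasing if $\eta<1$. Note that $\theta(M)=F(\eta)$.

*Step 2: contraction of all truncations.* Let $f$ be a nonconstant density on $\mathcal X$, and let $g=Kf$. Both are bounded by $M$. For $0<s\le1$, define $t(s)$ by

$$
\ln_{r^*}t(s)=\eta\ln_{r^*}\tau_f(s)+(1-\eta)\ln_{r^*}s. \tag{12}
$$

The function $t$ is increasing, and $s\le t(s)\le Ms$ by (7). For $0<m\le1$ and $h=\min(f,\tau_f(m))$,

$$
\begin{aligned}
\int_0^m[\ln_{r^*}\tau_g(s)-\ln_{r^*}s]\,ds
&\overset{(a)}{\le}E_r[Kh]\overset{(b)}{\le}\eta E_r[h]\\
&\overset{(c)}{=}\int_0^m[\ln_{r^*}t(s)-\ln_{r^*}s]\,ds.
\end{aligned}
$$

Here, $(a)$ applies Lemma 3 to $g$, using $0\le Kh\le g$ and $\langle Kh\rangle=m$. Step $(b)$ is (6), and $(c)$ employs (8) and (12). Setting $\Delta=\ln_{r^*}t-\ln_{r^*}\tau_g$, it follows that

$$
\int_0^m\Delta(s)\,ds\ge0,\qquad 0<m\le1. \tag{13}
$$

*Step 3: change of order.* The tangent line of $\psi$ at $\ln_{r^*}t(s)$ gives

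$$
\ln_{q^*}\tau_g(s)\le\ln_{q^*}t(s)-t(s)^{q-r}\Delta(s). \tag{14}
$$

Both $t(s)$ and $\tau_g(s)$ lie in $[s,Ms]$. By (3), $t^{q-r}|\Delta|\le s^{q-1}\ln_{r^*}M$, which is integrable on $(0,1]$. Since $t^{q-r}$ is decreasing, its superlevel sets are initial intervals. Fubini's theorem and (13) thus yield

$$
\int_0^1t^{q-r}\Delta\,ds=\int_0^\infty\!\!\int_{\{s:\,t(s)^{q-r}>\lambda\}}\Delta(s)\,ds\,d\lambda\ge0. \tag{15}
$$

Put $z(s)=\tau_f(s)/s\in[1,M]$. By (3) and (12), $\ln_{r^*}(t(s)/s)=\eta\ln_{r^*}z(s)$. Consequently,

$$
\begin{aligned}
E_q[g]&\overset{(a)}{\le}\int_0^1[\ln_{q^*}t(s)-\ln_{q^*}s]\,ds
=\int_0^1s^{q-1}\psi(\eta\ln_{r^*}z(s))\,ds\\
&\overset{(b)}{\le}\theta(M)\int_0^1s^{q-1}\ln_{q^*}z(s)\,ds
\overset{(c)}{=}\theta(M)E_q[f].
\end{aligned} \tag{16}
$$

Here, $(a)$ invokes (8), (14), and (15). Step $(b)$ is the monotonicity of $\theta$, both integrands vanishing where $z(s)=1$. Step $(c)$ employs (3) and (8). By homogeneity, densities suffice in (6), and (10) follows. ∎

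### C. Extremal relevance variables

Fix a least probable letter $x_0$. For $1\le N\le M$, define a binary relevance variable $Z_N$ by

$$
\Pr(Z_N=1|x_0)=1,\qquad \Pr(Z_N=1|x)=\frac{M/N-1}{M-1}\quad(x\ne x_0).
$$

Thus $\Pr(Z_N=1)=1/N$. Write

$$
\ell_q(N)=\frac{\ln_{q^*}N}{\ln_{q^*}M}. \tag{17}
$$

**Lemma 4:** Let $0<q\le2$. For $Y=Z_N$, $\eta_q=\ell_q(N)$. More generally, let a finite label $J$ have law $\nu$ and be independent of $X$, and let $Y=(J,Z_{N(J)})$. Then

$$
\eta_q=\sum_j\nu_j\,\ell_q(N(j)).
$$

**Proof:** For $N=1$ the variable $Z_N$ is constant, so let $N>1$. The density $f_0=M\mathbf 1_{x_0}$ is mapped to $Kf_0=NZ_N$. Its ratio in (6) is $\ell_q(N)$, so $N_q\ge N$.

At order two, the ratio in (6) is the squared correlation of $f(X)$ and $Z_N$. Since $\Pr(Z_N=1|x)$ is an affine function of $f_0(x)$, the Cauchy-Schwarz inequality shows that $f_0$ maximizes this ratio. Hence $N_2=N$, and Theorem 1 gives $N_q\le N$.

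For the labelled mixture, $E_q[Kf]=\sum_j\nu_jE_q[K_jf]$, where $K_j$ is the operator of $Z_{N(j)}$. The same density $f_0$ maximizes every component ratio. ∎

The cases of equality in Theorem 1 can now be described.

**Lemma 5:** Let $0<q<r\le2$ and $0<\eta_r<1$. Then $N_q=N_r$ if and only if some least probable letter $x_0$ satisfies $p(x_0|y)\in\{0,N_r/M\}$ for all $y$.

**Proof:** If the condition holds, $Kf_0$ takes only the values $0$ and $N_r$. Hence $N_q\ge N_r$, and Theorem 1 gives equality.

Conversely, equality implies $\eta_q=F(\eta_r)>\eta_r\ge\eta_2$, by the strict concavity of $\psi$ and Lemma 2. As a density tends to $1$, Taylor's formula shows that its ratio in (6) has upper limit at most $\eta_2$. By compactness, $\eta_q$ is therefore attained at a nonconstant density $f$, and (16) holds with equality.

Now $z(s)>1$ near $s=1$, and $\theta$ is strictly increasing. Equality in $(b)$ thus forces $\max f=z(1)=M$. Hence $f=M\mathbf 1_{x_0}$ for a least probable $x_0$, and $t(s)=N_rs$. Equality in $(a)$ forces equality in (14), so $\tau_g(s)=N_rs$. This means that $g(y)=Mp(x_0|y)$ takes only the values $0$ and $N_r$. ∎

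For example, let $X$ be uniform on $k\ge3$ letters, and let $Y$ be uniform on the letters other than $X$. Here $\eta_2=(k-1)^{-2}$ and $N_2=k/(k-1)$. Lemma 5 gives $\eta_q=\ell_q(k/(k-1))$ for all $0<q\le2$, which extends the known value at $q=1$ [15].

## IV. The Additive Duality of Thresholds

**Theorem 2:** Fix any source marginal $p(x)$, and let $0<q<r\le2$.

1. As $Y$ ranges over all finite relevance variables, the set of attained pairs $(\eta_q,\eta_r)$ is exactly

$$
\{(u,v):\ 0\le v\le1,\ \ v\le u\le F(v)\}, \tag{18}
$$

   with $F$ as in (10). Every such pair is attained with $|\mathcal Y|\le3$.

2. Suppose also that $r<2$. For every $Y$ there is a relevance variable $Y'$, for the same $X$, whose thresholds satisfy

$$
\frac1{\beta_q}+\frac1{\beta'_{q^*}}=1,\qquad \frac1{\beta_r}+\frac1{\beta'_{r^*}}=1. \tag{19}
$$

   Thus Hölder conjugation is a bijection between the threshold pairs attainable at $(q,r)$ and those attainable at $(q^*,r^*)$.

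**Proof:** Lemma 2 and Theorem 1 place every attained pair in (18). The origin is attained by a constant $Y$.

Let $(u,v)$ lie in (18) with $v>0$. The continuous function $F(w)/w$ is at least $u/v$ at $w=v$, and it equals $1\le u/v$ at $w=1$. Choose $w\in[v,1]$ with $F(w)/w=u/v$. Define $\lambda=v/w$, and define $N$ by $\ell_r(N)=w$. Then $\ell_q(N)=F(w)$, so

$$
(u,v)=(\lambda\ell_q(N),\,\lambda\ell_r(N)). \tag{20}
$$

By Lemma 4, this pair is attained by the labelled mixture of $Z_N$ and the constant $Z_1$, with weights $\lambda$ and $1-\lambda$. This mixture has at most three letters, which proves part 1.

For part 2, write the pair of $Y$ in the form (20), with $\lambda=0$ at the origin. For every order $a\ne1$,

$$
\ell_{a^*}(M/N)=\frac{(M/N)^{1-a}-1}{M^{1-a}-1}=\frac{M^{a-1}-N^{a-1}}{M^{a-1}-1}=1-\ell_a(N), \tag{21}
$$

and the identity extends to $a=1$ by continuity. Let $Y'$ be the labelled mixture of $Z_{M/N}$ and $Z_M$, with weights $\lambda$ and $1-\lambda$. For $a\in\{q,r\}$,

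$$
\eta'_{a^*}\overset{(a)}{=}\lambda\ell_{a^*}(M/N)+1-\lambda\overset{(b)}{=}1-\lambda\ell_a(N)=1-\eta_a.
$$

Here, $(a)$ invokes Lemma 4, which applies since $0<a^*<2$, and $(b)$ is (21). Applying the same argument to the orders $r^*<q^*$ gives the bijection. ∎

For the two orders that occur together in [4], the constraint is linear in the thresholds.

**Corollary 1:** Let $1<q<2$, and let $X$ and $Y$ be dependent. Then

$$
M^{1-q}(\beta_q-1)\le\beta_{q^*}-1\le\beta_q-1. \tag{22}
$$

For every source marginal, every pair of finite thresholds satisfying (22) is attained.

**Proof:** With $k=M^{q-1}$, the inequality $N_{q^*}\le N_q$ reads

$$
[1+\eta_q(k-1)]\,[1-\eta_{q^*}(k-1)/k]\ge1.
$$

This rearranges to $k(\beta_{q^*}-1)\ge\beta_q-1$. The rest follows from (18). ∎

**Corollary 2:** For every finite pair $(X,Y)$,

$$
\begin{aligned}
\eta_q&\le\eta_r^{\frac{q-1}{r-1}}, && 1<q<r,\\
1-\eta_q&\ge(1-\eta_r)^{\frac{1-q}{1-r}}, && 0<q<r<1.
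\end{aligned} \tag{23}
$$

For $r\le2$, these are the best bounds independent of the source marginal, at every value of $\eta_r$. If instead $0<q\le1\le r\le2$ and $q<r$, then $\eta_q$ can be arbitrarily close to $1$ at any prescribed $\eta_r\in(0,1]$.

**Proof:** Since $\theta$ is nondecreasing, $\eta_q\le\lim_{z\to\infty}\theta(z)$. By (11), the limits in the three cases are respectively

$$
\eta_r^{\frac{q-1}{r-1}},\qquad 1-(1-\eta_r)^{\frac{1-q}{1-r}},\qquad 1.
$$

For $r\le2$, Theorem 2 attains $\eta_q=\theta(M)$ for every $M\ge2$. ∎

Note that, for orders in $(0,2)$, the substitution $(q,\eta)\to(2-q,1-\eta)$ exchanges the two lines of (23).

By (21), a labelled mixture of the variables $Z_N$ has a dual at all orders in $(0,2)$ simultaneously. A general source need not have one.

**Theorem 3:** There is a pair $(X,Y)$, with $X$ uniform on four letters, having the following property for all sufficiently small $\delta>0$. No finite pair $(X',Y')$, with any marginal, satisfies $\eta'_{q^*}=1-\eta_q$ at all three orders $q=\frac32-\delta,\ \frac32,\ \frac32+\delta$.

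**Proof:** A universal bound on second differences is first derived below order one. Let $\phi_q(z)=1-q+qz-z^q$. Consider the three functions

$$
\phi_q(z),\qquad \partial_q\phi_q(z)=z-1-z^q\ln z,\qquad \partial_q^2\phi_q(z)=-z^q\ln^2z.
$$

After division by $(\sqrt z-1)^2$, each extends continuously to the compact set of $(q,z)\in[\frac14,\frac34]\times[0,\infty]$. The first quotient is positive throughout, with values $1-q$, $2q(1-q)$, and $q$ at $z=0,1,\infty$.

For a density $f$, put $A_f(q)=\langle\phi_q(f)\rangle=q(1-q)E_q[f]$. It follows that $|A_f'|\le CA_f$ and $|A_f''|\le CA_f$ on $[\frac14,\frac34]$, with an absolute constant $C$. Since $A_{Kf}\le A_f$, the quotient rule gives, for nonconstant $f$,

$$
\left|(A_{Kf}/A_f)''\right|\le C_1:=2C+4C^2.
$$

For any finite pair $(X',Y')$, the function $\eta'_q+C_1q^2/2$ is therefore a supremum of convex functions on $[\frac14,\frac34]$. Hence

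$$
\eta'_{1/2-\delta}+\eta'_{1/2+\delta}-2\eta'_{1/2}\ge-C_1\delta^2,\qquad 0<\delta\le\tfrac14. \tag{24}
$$

Next, take two independent uniform bits $X_1,X_2$, so that $M=2$ for each. Give the first the relevance variable $Y_1=Z_{\sqrt2}$. By Lemma 4, its constant is

$$
\gamma(q)=\frac1{1+2^{(q-1)/2}},\qquad 0<q\le2.
$$

Independently, give the second a labelled mixture $Y_2$ of $Z_2$ and $Z_1$, with weight $\gamma(3/2)$ on $Z_2$. Its constant equals $\gamma(3/2)$ at all these orders.

The tensorization theorem (Theorem III.9 of [7]) states that the constant of a product of independent pairs is the maximum of their constants, provided that the entropy functional is homogeneous and subadditive. Subadditivity holds when $1/\Phi_q''$ is concave [7], and hence for $1<q\le2$. For $X=(X_1,X_2)$ and $Y=(Y_1,Y_2)$, this gives $\eta_q=\max\{\gamma(q),\gamma(3/2)\}$ on $(1,2]$.

A dual pair would therefore have

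$$
\eta'_{1/2-\delta}+\eta'_{1/2+\delta}-2\eta'_{1/2}=\gamma(\tfrac32)-\gamma(\tfrac32-\delta)=\gamma'(\tfrac32)\,\delta+O(\delta^2).
$$

Since $\gamma'(3/2)<0$, this contradicts (24) for small $\delta$. ∎

## V. Conclusions and Discussions

For finite alphabets and orders in $(0,2]$, the attainable pairs of gIB onset thresholds depend on the source marginal only through its smallest probability. Passing from $q\in(1,2)$ to $q^*$ can change the threshold of a given source, by exactly the amounts allowed in (22). The additive duality is nevertheless an exact symmetry of the attainable pairs at orders in $(0,2)$, and Theorem 3 shows that it does not extend to triples.

The results also quantify, at the origin of the information plane, the entry into the *forbidden region* anticipated in [4]. For $0<q<1$, a given source marginal, and a given B-G-S initial slope $\eta_1$, the possible gIB initial slopes are exactly

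$$
\eta_1\le\eta_q\le\frac{1-M^{(q-1)\eta_1}}{1-M^{q-1}}.
$$

The B-G-S curve lies on or below the line of slope $\eta_1$, so the gIB curve enters the forbidden region whenever $\eta_q>\eta_1$. The exact range of three thresholds, and that of two thresholds when an order exceeds two, are not determined here.

## References

[1] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," *Proc. 37th Allerton Conference*, 1999.

[2] T. Wu, I. Fischer, I. L. Chuang, and M. Tegmark, "Learnability for the information bottleneck," arXiv:1907.07331.

[3] C. Tsallis, "Possible generalization of Boltzmann-Gibbs statistics," *J. Stat. Phys.*, vol. 52, pp. 479–487, 1988.

[4] R. C. Venkatesan and A. Plastino, "Deformed statistics formulation of the information bottleneck method," arXiv:0811.3174.

[5] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, pp. 925–939, 1976.

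[6] V. Anantharam, A. Gohari, S. Kamath, and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133.

[7] M. Raginsky, "Strong data processing inequalities and Φ-Sobolev inequalities for discrete channels," *IEEE Trans. Inf. Theory*, vol. 62, pp. 3355–3389, 2016.

[8] A. Makur and L. Zheng, "Linear bounds between contraction coefficients for $f$-divergences," arXiv:1510.01844.

[9] I. George, A. Zheng, and A. Bansal, "Divergence inequalities with applications in ergodic theory," arXiv:2411.17241.

[10] R. Adamczak, B. Polaczyk, and M. Strzelecki, "Modified log-Sobolev inequalities, Beckner inequalities and moment estimates," arXiv:2007.10209.

[11] A. Vandenbroucque, A. R. Esposito, and M. Gastpar, "Contraction of Rényi divergences for discrete channels," arXiv:2609.34570.

[12] M.-D. Choi, M. B. Ruskai, and E. Seneta, "Equivalence of certain entropy contraction coefficients," *Linear Algebra Appl.*, vol. 208/209, pp. 29–36, 1994.

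[13] C. Bennett and R. Sharpley, *Interpolation of Operators*, Academic Press, 1988.

[14] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

[15] Y. Gu and Y. Polyanskiy, "Non-linear log-Sobolev inequalities for the Potts semigroup and applications to reconstruction problems," arXiv:2005.05444.
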